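# Tight Error Bounds for the Euclidean Preference Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Euclidean preference model, $A$ alternatives are placed in $\mathbb R^d$ and each individual ranks them by distance from an ideal point. Thorburn, Polukarov and Ventre asked how many adjacent swaps separate a random preference from the nearest one that such a model represents. Their lower bound is at most $A$. We show that the expected error of the best model is $\Theta_\varepsilon((A-d)^2)$ when $A-d\ge(1+\varepsilon)\ln A$, and tends to zero when $A-d\le(1-\varepsilon)\ln A$. Consequently, for every tolerance $1\le T\le\binom A2$, the smallest dimension with expected error at most $T$ is $A-\Theta(\sqrt T+\ln A)$. We also show that the best model misorders a fraction $\frac12-\Theta(\sqrt{d/A})$ of all pairs, and give the corresponding rate for models fitted to an entire profile.

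## 1 Introduction

Recommender systems, retrieval systems and spatial theories of voting all describe preferences by points in a vector space. The dimension of that space limits which rankings can be expressed. A ranking outside this repertoire has to be replaced by another, and no amount of training removes the resulting error.

The standard example is the Euclidean model, in which nearer alternatives are preferred. Bogomolnaia and Laslier [4] showed that it needs $A-1$ dimensions to express every preference over $A$ alternatives. Thorburn, Polukarov and Ventre [15] studied what happens with fewer. They fix a model, draw a preference uniformly at random, and measure its Kendall tau distance to the nearest representable preference. We use their setting and ask three questions.

1. How much better than chance can a $d$-dimensional model be?
2. How many dimensions suffice for a prescribed error?
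3. Could a better placement of the alternatives manage with fewer?

**Contributions.** The main theorem of [15, Theorem 4] is a lower bound on the expected error. It assumes that the model was fitted to at least as many distinct preferences as any $d$-dimensional model can represent. The bound is a sum of terms in $[0,1]$, indexed by $j\ge0$, which vanish once $(A-1)^j\ge A!$. It therefore never exceeds $A$. Its authors ask for the assumption to be removed, for tighter lower bounds, and for upper bounds.

We provide all three. Our main result, Theorem 4, states that every model has expected error $\Omega_\varepsilon((A-d)^2)$ when $A-d\ge(1+\varepsilon)\ln A$. Theorem 3 shows that both the order of this bound and the threshold $\ln A$ are best possible. In particular, for $d\le0.99A$ the lower bound rises from at most $A$ to order $A^2$. Theorems 1 and 2 determine the advantage over chance up to a constant factor.

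**Related Work.** Exact representability is well understood. Cover [6] counted the rankings induced by inner products, and Good and Tideman [8] those induced by distances (see also [19]). Kabluchko, Vysotsky and Zaporozhets [10] count the Weyl chambers met by a generic subspace, and exhibit a transition at logarithmic codimension. So the location of our threshold is already visible in these counts. What they do not give is the distance to the representable set. Similar counts have been applied to recommendation [12] and retrieval [13].

A count can be turned into an error bound through rate-distortion theory for permutations [7, 16], but this cannot give Theorem 4. At $d=A/2$, a generic model represents at least $(A/2)!$ preferences, and a suitably chosen set of that size comes within $o(A^2)$ swaps of every preference.

Closest to our first question is the work of Arvanitakis, Chatziafratis and Luo [2]. Using a VC-dimension bound of Alon et al. [1], they show that low-dimensional embeddings satisfy little more than half of a random set of triplet comparisons. The lower bounds in Section 3.1 use the same principle, together with Hoeffding's device of averaging over matchings [9, 5].

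For the third question we use the Euler characteristic as a valuation, which is a classical way to count regions of hyperplane arrangements. A link between chambers and cycles of a random permutation, related to Step 1 of Lemma 5, appears in [10] and, without general position, in [20].

**Outline.** Section 2 fixes notation and lists the results we quote. Section 3 takes the questions in turn, and Section 4 discusses consequences and open problems.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. A *preference* is a permutation $\pi$ of $[A]$, where $\pi(a)$ is the position of alternative $a$ and position 1 is best. The Kendall tau distance $m(\pi,\sigma)$ is the number of pairs that $\pi$ and $\sigma$ order differently. It equals the least number of adjacent swaps between them, so
$$\sum_a|\pi(a)-\sigma(a)|\le 2m(\pi,\sigma).\tag{1}$$
A vector $v\in\mathbb R^A$ *induces* $\sigma$ if $v_a<v_{a'}$ whenever $\sigma(a)<\sigma(a')$. Throughout, $1\le d\le A-1$ and
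$$k=A-d.$$

**Definition 1 (model).** A *model* is a list $X=(x^1,\dots,x^A)$ of locations in $\mathbb R^d$. A preference is *representable* if it is induced by $(\|x^a-w\|^2)_{a\in[A]}$ for some ideal point $w\in\mathbb R^d$.

**Definition 2 (expected error).** Let $\pi$ be a uniformly random preference, and let $\hat\pi$ be a representable preference nearest to it. Define
$$\mathcal E_{A,d}=\min_X\mathbf E[m(\pi,\hat\pi)].$$

A lower bound on $\mathcal E_{A,d}$ applies to the fitted model of [15], whatever profile it was fitted to.

Besides the Chernoff and Hoeffding inequalities, we use the following known facts.

- **(F1)** [8, 19] The number of representable preferences is at most the number of permutations of $[A]$ with at least $k$ cycles. Equality holds for a dense set of models.
- **(F2)** [18] The probability that $j$ independent standard Gaussian vectors fail to positively span $\mathbb R^s$ is $\mathbf P(\mathrm{Bin}(j-1,\frac12)<s)$.
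- **(F3)** [17, 11] A list of $s\ge\nu$ real polynomials of degree at most $\Delta$ in $\nu$ variables takes at most $(8e\Delta s/\nu)^\nu$ sign vectors in $\{-,0,+\}^s$. Hence $(8e\Delta s)^\nu$ is an upper bound for every $s\ge1$.
- **(F4)** [21] If $\Sigma\subseteq\{\pm1\}^n$ has VC dimension at most $\nu\ge1$ and $\xi$ is uniform on $\{\pm1\}^n$, then $\mathbf E\max_{\sigma\in\Sigma}\langle\xi,\sigma\rangle$ is $O(\sqrt{\nu n})$. It is also at most $\sqrt{2n\ln|\Sigma|}$.
- **(F5)** (Hanson–Wright inequality [21].) For the same $\xi$ and an orthogonal projection $P$ of rank $\kappa$, we have $\mathbf P(\|P\xi\|^2<\kappa/4)\le2e^{-c\kappa}$, where $c>0$ is absolute.
- **(F6)** (Euler characteristic [3, Section I.7].) On the linear span of the indicator functions of closed convex polyhedra in a Euclidean space, there is a linear functional $\chi$ with $\chi(\mathbf 1_K)=1$ for every nonempty such polyhedron $K$, bounded or not.

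We also need two elementary estimates. For $\theta>0$, the number $\mathrm{cyc}_s$ of cycles of a uniform permutation of $[s]$ satisfies
$$\mathbf E\,\theta^{\mathrm{cyc}_s}=\prod_{i=1}^s\Big(1+\frac{\theta-1}i\Big)\le\exp\Big((\theta-1)\sum_{i=1}^s\frac1i\Big).\tag{2}$$
A sum $Z$ of independent $[0,1]$-valued variables has $\mathbf Ee^Z\le e^{2\mathbf EZ}$, so
$$\mathbf P(Z>s)\le e^{2\mathbf EZ-s}.\tag{3}$$

## 3 Three Questions

### 3.1 How much better than chance is the model?

A ranking chosen without looking at $\pi$ misorders half of the pairs on average. We first measure how far below this baseline a model can get.

**Theorem 1 (advantage over chance).** *There is an absolute constant $C$ such that*
$$\frac12-C\sqrt{\frac dA}\le\frac{\mathcal E_{A,d}}{\binom A2}\le\frac12-\frac1{16}\sqrt{\frac dA}.$$
*If $d\le n=\lfloor A/2\rfloor$, then also*
$$\frac{\mathcal E_{A,d}}{\binom A2}\ge\frac12-\sqrt{\frac{d\ln(en/d)}{2n}}.\tag{4}$$

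*Proof.* Fix a model and a matching of $n=\lfloor A/2\rfloor$ disjoint pairs of alternatives. The orientations that $\pi$ gives these pairs form a uniform vector $\xi\in\{\pm1\}^n$. Let $\Sigma$ be the set of orientations given by representable preferences.

Each comparison is the sign of an affine function of $w$. Hence $\Sigma$ has VC dimension at most $d$, and $|\Sigma|\le(en/d)^d$ if $d\le n$. The fraction of the matching on which $\hat\pi$ disagrees with $\pi$ is at least
$$\frac12-\frac1{2n}\max_{\sigma\in\Sigma}\langle\xi,\sigma\rangle.$$
Taking expectations, applying (F4) and averaging over all matchings gives both lower bounds.

For the upper bound, divide the alternatives into $d+1$ clusters whose sizes differ by at most one. Each has at most $2A/d$ members, and at least half of all pairs have their members in different clusters. Place the alternatives at distinct points very near the vertices of a regular simplex, one vertex per cluster. For each ordering of the clusters, fix an ideal point that produces it without ties.

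Generate $\pi$ from independent utilities $U_a$, uniform on $[-1,1]$, and put $s_a=\operatorname{sgn}U_a$. Let $M_a$ be the majority sign in the cluster of $a$, with a tie settled by a fair coin. In a cluster of size $j$, the sharp Khintchine inequality [14] gives
$$\mathbf E[s_aM_a]=\frac1j\mathbf E|s_1+\dots+s_j|\ge\frac1{\sqrt{2j}}.\tag{5}$$
Order the clusters by majority sign, breaking ties uniformly at random, and use the corresponding ideal point. Let $\tau_{aa'}$ be $1$ if the result agrees with $\pi$ on $\{a,a'\}$, and $-1$ otherwise.

If $a,a'$ share a cluster, exchanging their utilities does not affect the ideal point, so $\mathbf E\tau_{aa'}=0$. Otherwise, conditioning on the signs and coins gives
$$\mathbf E\tau_{aa'}=\mathbf E\Big[\frac{s_a-s_{a'}}2\cdot\frac{M_a-M_{a'}}2\Big]=\frac{\mathbf E[s_aM_a]+\mathbf E[s_{a'}M_{a'}]}4.\tag{6}$$
By (5), this is at least $\frac14\sqrt{d/A}$. Averaging $(1-\mathbf E\tau_{aa'})/2$ over all pairs completes the proof. ∎

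In concrete terms, with $A=10^5$ and $d=10^3$, inequality (4) forces an expected error of more than 27% of the pairs. With $A=10^{11}$ and $d=10^5$, the figure is more than 49.6%. These are the sizes quoted in [15] for word embeddings and for large recommender systems.

The same argument covers a model chosen after the preferences are known, a measure of error that [15] raises but does not analyze. For independent uniform preferences $\pi_1,\dots,\pi_I$, let
$$\mathcal E_{A,I,d}=\mathbf E\Big[\min_X\frac1I\sum_{i=1}^Im(\pi_i,\hat\pi_i)\Big].$$

**Theorem 2 (error for a whole profile).** *There is an absolute constant $C$ such that, for $d\le\min\{I,A-1\}$,*
$$\frac12-C\sqrt{\frac d{\min\{I,A\}}}\le\frac{\mathcal E_{A,I,d}}{\binom A2}\le\frac12-\frac1{16}\sqrt{\frac d{\min\{I,A\}}}.$$

*Proof.* A matching now yields $I\lfloor A/2\rfloor$ independent signs. The model's comparisons are signs of quadratic polynomials in the $\nu=d(I+A)$ coordinates of the locations and ideal points. Since $2^9>144e$, (F3) shows that their VC dimension is less than $9\nu$. The lower bound follows from (F4) and averaging, as before.

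If $I\ge A$, the upper bound follows from Theorem 1. Otherwise, divide the individuals into $d$ groups of size at most $2I/d$, and generate each preference from utilities as above. Let coordinate $j$ of $x^a$ be the majority sign of group $j$'s utilities for $a$, plus independent uniform noise from $(-1,1)$. Members of group $j$ receive an ideal point far along axis $j$, so they rank by that coordinate. Equations (5) and (6) give $\mathbf E\tau_{aa'}\ge\frac14\sqrt{d/I}$ for every individual and every pair. ∎

These lower bounds become vacuous when $d$ is a large fraction of $A$. The next two questions cover that range as well.

### 3.2 How many dimensions suffice?

An easy way to give up $k-1$ dimensions is to put $k$ alternatives at nearly the same location. This costs order $kA$ swaps, because those alternatives are scattered through $\pi$. A random model does better, since it can confine all of its mistakes to about $2k$ consecutive positions.

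**Theorem 3 (upper bound on expected error).** *We have $\mathcal E_{A,d}\le2(A-d)^2$. Moreover, if $0<\varepsilon<1$ and $A-d\le(1-\varepsilon)\ln A$, then $\mathcal E_{A,d}=O(A^{-\varepsilon^2/4}\ln^2A)$.*

*Proof.* If $k=1$, the error is zero by (F1). Otherwise put $s=k-1$. Take independent standard Gaussian vectors $y_1,\dots,y_{A-1}\in\mathbb R^s$, and set $y_A=-\sum_{a<A}y_a$. Almost surely the space
$$V=\Big\{v\in\mathbb R^A:\sum_av_ay_a=0\Big\}$$
has dimension $d+1$. It contains the all-ones vector. Extend that vector to a basis, and use the other $d$ basis vectors as the coordinates of a model. Every $v\in V$ then has the form $v_a=\beta-2\langle x^a,w\rangle$. For large $R$, the ideal point $Rw$ respects all strict inequalities between entries of $v$.

Given $\pi$, let $B$ be the least number such that the vectors $y_a$ of its top $B$ alternatives positively span $\mathbb R^s$. It exists because the $A$ vectors span $\mathbb R^s$ and sum to zero. Set $v_a=\pi(a)$ when $\pi(a)>B$. By positive spanning, the remaining entries can be chosen nonpositive so that $v\in V$. Thus some ideal point agrees strictly with $\pi$ on every pair not contained in the top $B$.

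Over all $\pi$, these are finitely many strict inequalities. We may therefore perturb the model and the ideal points so that there are no ties and equality holds in (F1). In the perturbed model, $m(\pi,\hat\pi)\le\binom B2$ for every $\pi$.

Let $W$ be the number of fair coin tosses needed to obtain $s$ heads. Its mean and variance both equal $2s$. Any $j+1$ alternatives include $j$ whose vectors are independent Gaussians, so (F2) gives $\mathbf P(B>j+1)\le\mathbf P(W>j-1)$. Hence $B$ is stochastically dominated by $W+2$, and
$$\mathbf E\binom B2\le2s^2+4s+1<2k^2,\qquad\mathbf EB^4=O(k^4).$$
Some realization of the vectors therefore gives the first claim.

For the second, fix a realization with $\mathbf E_\pi B^4=O(k^4)$. By (F1) and (2) with $\theta=1-\varepsilon$, the probability that $\pi$ is not representable is
$$\mathbf P(\mathrm{cyc}_A<k)\le(1-\varepsilon)^{-k}A^{-\varepsilon}\le A^{-\varepsilon^2/2}.$$
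The error vanishes outside this event, so the Cauchy–Schwarz inequality gives the claim. ∎

### 3.3 Could fewer dimensions suffice?

A general model may be very unlike a Gaussian one, with locations spread over arbitrarily many scales. Our main result is that, above the logarithmic threshold, no model improves on Theorem 3 by more than a constant factor.

**Theorem 4 (lower bound on expected error).** *For each $\varepsilon\in(0,1]$ there is $c>0$ with the following property. If $d\le A-2$ and $A-d\ge(1+\varepsilon)\ln A$, then every model satisfies*
$$\mathbf E[m(\pi,\hat\pi)]\ge c(A-d)^2.$$
*If $A$ is also large enough in terms of $\varepsilon$, then*
$$\mathbf P\big(m(\pi,\hat\pi)\le c(A-d)^2\big)\le e^{-c(A-d)}.$$

The idea is to relax the ranking to a system of intervals with movable endpoints, one interval for each squared distance. The intervals are narrow at the two ends of the ranking and widen toward the middle. A preference close to $\pi$ satisfies all but a few of these constraints, and the widening keeps the number of possible exceptional sets small. We then apply the Euler characteristic twice. This turns most of the constraints into equations without changing the probability that they can be satisfied. What remains is a question about a subspace and a random face of a cube.

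We begin with three general lemmas. Call a linear subspace *rational* if it is spanned by vectors with rational entries.

**Lemma 1 (score vectors).** *For every model there is an affine space $H=z+V\subseteq\mathbb R^A$ with $\dim V\le d+1$ such that:*

1. *every representable preference is induced by a point of $H$;*
2. *every rational subspace $F$ that meets $H$ satisfies $V+F=\mathbb R^A$.*

*Proof.* Let $V$ be spanned by the all-ones vector and the $d$ vectors $(x^a_j)_{a\in[A]}$. Expanding $\|x^a-w\|^2$ shows that property 1 holds with $z_a=\|x^a\|^2$. It involves finitely many strict inequalities, so it holds for all nearby $z$. Choose such a $z$ outside the countably many proper subspaces of the form $V+F$ with $F$ rational. If $F$ meets $z+V$, then $z\in V+F$, which gives property 2. ∎

**Lemma 2 (exchange).** *Let $K,K'$ be random closed convex polyhedra, each taking finitely many values. Suppose $\mathbf P(y\in K)=\mathbf P(y\in K')$ for every point $y$. Then, for every fixed closed convex polyhedron $M$,*
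$$\mathbf P(K\cap M\ne\emptyset)=\mathbf P(K'\cap M\ne\emptyset).$$

*Proof.* The functions $\mathbf E\mathbf 1_{K\cap M}$ and $\mathbf E\mathbf 1_{K'\cap M}$ are equal. Apply the functional $\chi$ of (F6). ∎

**Lemma 3 (random faces of a cube).** *Let $P$ be an orthogonal projection on $\mathbb R^N$ of rank $\kappa\ge64$. Let $\xi_a$ be fair signs and $\eta_a$ be Bernoulli$(p_a)$ variables, all independent, with $\sum_ap_a^2\le\kappa/256$. The probability that some $u\in[-1,1]^N$ satisfies*
$$\|Pu\|\le1,\qquad u_a=\xi_a\ \text{ whenever }\eta_a=0$$
*is at most $3e^{-c_0\kappa}$, where $c_0>0$ is absolute.*

*Proof.* Put $y=P\xi$. By (F5), we have $\|y\|^2\ge\kappa/4$ except with probability $2e^{-c\kappa}$. Fix such a $\xi$, so that $\|y\|\ge4$ and $\|p\|\le\|y\|/8$.

Let $Z=\sum_a\eta_a|y_a|$. By Cauchy–Schwarz, its mean is at most $\|y\|^2/8$. If $u$ exists, then
$$\|y\|\ge\langle y,Pu\rangle=\langle y,u\rangle\ge\langle y,\xi\rangle-2Z=\|y\|^2-2Z,$$
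so $Z\ge\frac38\|y\|^2$. By Hoeffding's inequality, this has probability at most $e^{-\|y\|^2/8}\le e^{-\kappa/32}$. ∎

**The interval system.** Assume the hypotheses of Theorem 4, and fix $H=z+V$ as in Lemma 1. Put $\gamma=\varepsilon/12$, so that
$$\ln A\le(1-6\gamma)k.\tag{7}$$
Let $0<\delta\le\gamma/1024$ be a constant to be chosen at the end. In this construction and in Lemmas 4 and 5, $k$ is sufficiently large in terms of $\gamma$ and $\delta$.

Set $n=\lceil A/(\delta k)\rceil$, so that $24\le n\le A$. Let $G\ge1$ be the largest integer with $2^G\le k$ and $8^G\le n/3$. Write $i^*=n+1-i$, and define
$$S_1=\{1,\dots,8\},\qquad S_\ell=\{8^{\ell-1}+1,\dots,8^\ell\}\quad(2\le\ell\le G).$$
An index is *outer* if it lies in some $S_\ell$ or in its mirror image $S_\ell^*$. The other indices in $[n]$ are *inner*. Form a list $\mathcal L$ of pairs $(l,r)$, consisting of:

- one *pin* $(i,i)$ for each $i\in[n]$;
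- two copies of $(0,n+1)$;
- for each $\ell\in[G]$, exactly $2^\ell$ copies of $(8^\ell,(8^\ell)^*)$, called *spans of generation $\ell$*.

The list has length $q=n+2^{G+1}\le2n$. Put $b=A/q$, so that
$$\delta k/4\le b\le\delta k.$$

For $i\in[n]$, let $\omega_i$ be the number of pairs with $l<i<r$. It equals $2^\ell$ on $S_\ell\cup S_\ell^*$, and $2^{G+1}$ on the inner indices. Summing over all occurrences of an index $i\in[n]$ as a left or right endpoint in $\mathcal L$ gives
$$\sum_{\text{occurrences}}e^{-\omega_i}\le\sum_{\ell\ge1}2\cdot8^\ell(2+2^\ell)e^{-2^\ell}+2ne^{-2^{G+1}}\le C_0\tag{8}$$
for an absolute constant $C_0$. The last term is bounded because, by the maximality of $G$, either $2^{G+1}>k\ge\ln n$ or $n<3(2^{G+1})^3$.

Now let each alternative $a$ independently draw a uniform entry $(l(a),r(a))$ of $\mathcal L$. For $D\subseteq[A]$, let $\mathcal F_D$ be the event that there exist $v\in H$ and reals $t_1\le\dots\le t_n$ with
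$$t_{l(a)}\le v_a\le t_{r(a)}\qquad\text{for all }a\notin D.\tag{9}$$
Here $t_0=-\infty$ and $t_{n+1}=+\infty$.

**Lemma 4 (from swaps to intervals).**
$$\mathbf P\big(m(\pi,\hat\pi)\le b^2/16\big)\le C_0e^{-b/16}+e^{(1+C_0)b}\max_{|D|\le b}\mathbf P(\mathcal F_D).$$

*Proof.* *Step 1: sorting the endpoints.* Sort the left endpoints in $\mathcal L$ as $l_1\le\dots\le l_q$, and separately sort the right endpoints as $r_1\le\dots\le r_q$. Then $l_j\le r_j$, because the $j$ pairs with the smallest right endpoints have left endpoints at most $r_j$. Let $\mathcal F_D'$ be defined like $\mathcal F_D$, except that $a$ draws a uniform label $\lambda_a\in[q]$ and uses the pair $(l_{\lambda_a},r_{\lambda_a})$.

For nondecreasing $t$ and $l\le r$,
$$\mathbf 1(t_l\le y\le t_r)=\mathbf 1(t_l\le y)+\mathbf 1(y\le t_r)-1.$$
So the number of intervals containing $y$ is the same for the two lists. By independence across alternatives, each fixed $(v,t)$ with $t$ nondecreasing satisfies (9) with the same probability under either list. Lemma 2, with $M=H\times\mathbb R^n$, gives
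$$\mathbf P(\mathcal F_D')=\mathbf P(\mathcal F_D).$$

Let $\operatorname{cost}(j)$ be the least $\omega_i$ over $i\in\{l_j,r_j\}\cap[n]$, or $\infty$ if this set is empty. Every cost is at least 2, and (8) gives $\sum_je^{-\operatorname{cost}(j)}\le C_0$.

*Step 2: coupling with $\pi$.* Generate $\pi$ by sorting the alternatives by increasing label and breaking ties uniformly at random. By symmetry, $\pi$ is uniform. For $i\in[n]$, define
$$R_i=\#\{j:r_j\le i\},\qquad L_i=\#\{j:l_j<i\},$$
$$N_i^-=\#\{a:\lambda_a\le R_i\},\qquad N_i^+=\#\{a:\lambda_a\le L_i\}.$$
All four are nondecreasing in $i$. Counting in the original list gives $L_i-R_i=\omega_i-1$, where the $-1$ comes from the pin $(i,i)$. Thus $N_i^+-N_i^-$ is binomial with mean at least $b\omega_i/2$. For $b\ge32$, the Chernoff bound gives
$$\mathbf P(N_i^+-N_i^-<b\omega_i/4)\le e^{-b\omega_i/16}\le e^{-b/16}e^{-\omega_i}.$$
By (8), except with probability $C_0e^{-b/16}$,
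$$N_i^+-N_i^-\ge b\omega_i/4\qquad\text{for all }i\in[n].\tag{10}$$

*Step 3: the exceptional set.* Suppose that (10) holds and $m(\pi,\hat\pi)\le b^2/16$. Take $v\in H$ inducing $\hat\pi$. Let $t_i$ be its $N_i$th smallest entry, where $N_i=\lceil(N_i^-+N_i^+)/2\rceil$. The sequence $t$ is nondecreasing. Let $D$ be the set of alternatives whose interval constraints fail, so that $\mathcal F_D'$ occurs.

An alternative $a\in D$ can fail in two ways.

- If $v_a>t_i$ with $i=r_{\lambda_a}$, then $\lambda_a\le R_i$. Hence $\pi(a)\le N_i^-$, while $\hat\pi(a)>N_i$.
- If $v_a<t_i$ with $i=l_{\lambda_a}$, then $\lambda_a>L_i$. Hence $\pi(a)>N_i^+$, while $\hat\pi(a)\le N_i-1$.

In both cases, (10) gives $|\pi(a)-\hat\pi(a)|\ge b\operatorname{cost}(\lambda_a)/8$. By (1),
$$\sum_{a\in D}\operatorname{cost}(\lambda_a)\le b,\tag{11}$$
and in particular $|D|\le b$.

For a fixed set $D$, Markov's inequality applied to $\prod_{a\in D}e^{-\operatorname{cost}(\lambda_a)}$ bounds the probability of (11) by $e^b(C_0/q)^{|D|}$. This event is independent of $\mathcal F_D'$, which involves only labels outside $D$. A union bound finishes the proof, since
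$$\sum_{D\subseteq[A]}e^b(C_0/q)^{|D|}=e^b(1+C_0/q)^A\le e^{(1+C_0)b}.\qquad∎$$

**Lemma 5 (the system is rarely feasible).** *There is $c_1>0$, depending on $\gamma$ but not on $\delta$, such that $\mathbf P(\mathcal F_D)\le e^{-c_1k}$ whenever $|D|\le b$.*

*Proof.* *Step 1: replacing order by cycles.* Call the $2G$ indices $8^\ell$ and $(8^\ell)^*$ *marks*. They divide the rest of $[n]$ into $2G+1$ *runs* of consecutive indices. The central run is the set of inner indices. Let $\Gamma$ be the group of permutations of $[n]$ that fix every mark and preserve every run.

Let $M$ be the polyhedron of all $(v,t)\in H\times\mathbb R^n$ that satisfy (9) and have $t_i\le t_j$ whenever $i<j$ and at least one of $i,j$ is a mark. For $g\in\Gamma$, put
$$K_g=\{(v,t):t\circ g\text{ is nondecreasing on each run}\},\qquad K_g'=\{(v,t):t\circ g=t\}.$$
Then $\mathcal F_D$ is the event $M\cap K_{\mathrm{id}}\ne\emptyset$. The list $\mathcal L$ and the inequalities involving marks are invariant under $\Gamma$. So $\mathbf P(M\cap K_g\ne\emptyset)$ does not depend on $g$.

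Choose $g$ uniformly from $\Gamma$, independently of the draws. A fixed point $(v,t)$ belongs to $K_g$ with probability $|\mathrm{Stab}_\Gamma(t)|/|\Gamma|$, because the permutations that sort $t$ within runs form a coset of its stabilizer. It belongs to $K_g'$ with the same probability. Applying Lemma 2 conditionally on the draws gives
$$\mathbf P(\mathcal F_D)=\mathbf P(M\cap K_g'\ne\emptyset).\tag{12}$$

*Step 2: conditioning.* Call an alternative *free* if it lies in $D$ or drew $(0,n+1)$. Among the rest, call it *inner* if it drew an inner pin, and *outer* otherwise. Give each outer alternative an index $i(a)\le8^G$, a sign $\xi_a$ and a flag $\eta_a$, as follows.

- If it drew $(i,i)$ with $i\le8^G$, set $(i(a),\xi_a,\eta_a)=(i,-1,0)$.
- If it drew $(i^*,i^*)$ with $i\le8^G$, set $(i(a),\xi_a,\eta_a)=(i,+1,0)$.
- If it drew a span of generation $\ell$, set $\eta_a=1$. Using fresh randomness, choose $i(a)\in S_\ell$ and $\xi_a\in\{\pm1\}$ uniformly and independently.

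Let $\mathcal I$ be the information consisting of $g$, the type of every alternative, the pins of the inner alternatives, and the indices $i(a)$ of the outer ones. Given $\mathcal I$, all the $\xi_a$ and $\eta_a$ are independent and the signs are fair. For $i(a)\in S_\ell$, the flag equals 1 with probability
$$p_a=\frac{2^\ell}{2|S_\ell|+2^\ell}\le4^{-\ell}.$$

Put $\rho=c_0\gamma/44$, with $c_0$ as in Lemma 3. Call $\mathcal I$ *typical* if:

- (a) $g$ has at most $(1-5\gamma)k$ cycles on the inner indices;
- (b) the number $\nu$ of cycles of $g$ on the outer indices is at most $\rho k/\ln k$;
- (c) at most $\gamma k$ alternatives are free;
- (d) the number $N$ of outer alternatives is at most $k^5$;
- (e) $\sum_{a\text{ outer}}p_a^2\le\gamma k/256$.

For (a), use (2) with $\theta=1+\gamma$, together with $n\le A$ and (7). The failure probability is at most
$$\exp\big(\gamma+\gamma(1-6\gamma)k-(1-5\gamma)k\ln(1+\gamma)\big)\le e^{\gamma-\gamma^2k/2}.$$

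For (b), there are $2G\le2\log_2k$ marks and $2G$ outer runs, each of length at most $k^3$. By (2) with $\theta=\sqrt k$,
$$\mathbf E\,k^{\nu/2}\le k^G\exp\big(2G\sqrt k(1+3\ln k)\big)=e^{o(k)}.$$
So (b) fails with probability at most $e^{o(k)-\rho k/2}$.

The quantities in (c), (d) and (e) are sums of independent $[0,1]$-valued variables. Their respective means are at most
$$3b,\qquad b(2\cdot8^G+2^{G+1})\le k^4,\qquad b\sum_{\ell=1}^G\frac{4^\ell}{2|S_\ell|+2^\ell}\le b\sum_{\ell\ge1}2^{-\ell}=b.$$
By (3) and $b\le\gamma k/1024$, they fail with probabilities at most $e^{-\gamma k/2}$, $e^{2k^4-k^5}$ and $e^{-\gamma k/512}$.

Thus $\mathcal I$ is atypical with probability exponentially small in $k$, at a rate depending only on $\gamma$. Fix a typical $\mathcal I$ from now on.

*Step 3: reducing to a face of a cube.* Let $F$ be the space of all $f\in\mathbb R^A$ for which some $t\in\mathbb R^n$ with $t\circ g=t$ satisfies
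$$f_a=t_{l(a)}\quad(a\text{ inner}),\qquad f_a=\tfrac12\big(t_{i(a)}+t_{i(a)^*}\big)\quad(a\text{ outer}).$$
The free coordinates are unrestricted. This subspace is rational and is determined by $\mathcal I$. By (a), (b) and (c),
$$\dim(V+\mathbb Rz+F)\le d+2+(1-4\gamma)k+\frac{\rho k}{\ln k}\le A-\kappa,\qquad\text{where }\kappa=\lceil\gamma k\rceil.$$
Fix a $\kappa\times A$ matrix $Y$ of rank $\kappa$ that vanishes on $V+\mathbb Rz+F$.

For $t$ with $t\circ g=t$ and for outer $a$, put $h_a(t)=\frac12(t_{i(a)^*}-t_{i(a)})$. Let $Y_t$ be the $\kappa\times N$ matrix whose columns are $h_a(t)Ye_a$ for the outer alternatives $a$. Its entries are linear in the $\nu$ values that $t$ takes on the outer cycles.

Suppose $(v,t)\in M\cap K_g'$. For $i\in S_\ell$, the definition of $M$ gives
$$t_i\le t_{8^\ell}\le t_{(8^\ell)^*}\le t_{i^*}.$$
Every outer $v_a$ therefore lies in $[t_{i(a)},t_{i(a)^*}]$. If $\eta_a=0$, it equals the endpoint selected by $\xi_a$. Hence there are $f\in F$ and $u\in[-1,1]^N$ with
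$$v=f+\sum_{a\text{ outer}}h_a(t)u_ae_a,\qquad u_a=\xi_a\ \text{ whenever }\eta_a=0.\tag{13}$$
Applying $Y$ gives $Y_tu=0$.

Moreover, $Y_t$ has rank $\kappa$. To see this, let $J=\operatorname{span}\{e_a:a\text{ outer},\ h_a(t)\ne0\}$. By (13), the rational subspace $F+J$ meets $H$. Lemma 1 gives $V+F+J=\mathbb R^A$, and so $YJ=\mathbb R^\kappa$. Therefore
$$P_t=Y_t^{\mathsf T}(Y_tY_t^{\mathsf T})^{-1}Y_t$$
is an orthogonal projection of rank $\kappa$, and $P_tu=0$.

*Step 4: treating all $t$ at once.* Consider all $g$-invariant $t$ for which $Y_t$ has rank $\kappa$. Each entry of $P_t$ has the form $Q(t)/\det(Y_tY_t^{\mathsf T})$. The numerator and denominator are polynomials of degree at most $2\kappa$ in $\nu$ variables, and the denominator is positive.

Classify these $t$ by the signs of the polynomials
$$Q(t)-\theta\det(Y_tY_t^{\mathsf T}),$$
taken over all $N^2$ entries and all multiples $\theta$ of $N^{-2}$ in $[-1,1]$. There are at most $3N^4$ such polynomials. By (F3), (b) and (d), the number of classes is at most
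$$(48e\kappa N^4)^\nu\le k^{22\nu}\le e^{22\rho k}=e^{c_0\gamma k/2}.$$
Choose one projection from each class. These choices depend only on $\mathcal I$.

Let $(v,t)$ and $u$ be as in Step 3, and let $P$ be the chosen projection for the class of $t$. The entries of $P$ and $P_t$ differ by at most $N^{-2}$, so
$$\|Pu\|=\|(P-P_t)u\|\le N^{-1}\sqrt N\le1.$$
By (e), Lemma 3 applies to each chosen $P$. A union bound gives
$$\mathbf P(M\cap K_g'\ne\emptyset\mid\mathcal I)\le3e^{-c_0\gamma k/2}.$$
Adding the probability that $\mathcal I$ is atypical and using (12) proves the lemma. ∎

*Proof of Theorem 4.* Since $c_1$ does not depend on $\delta$, we can choose $\delta\le\gamma/1024$ with $(1+C_0)\delta\le c_1/2$. Lemmas 4 and 5, with $\delta k/4\le b\le\delta k$, then give
$$\mathbf P\Big(m(\pi,\hat\pi)\le\frac{\delta^2k^2}{256}\Big)\le C_0e^{-\delta k/64}+e^{-c_1k/2}$$
for all $k$ large enough in terms of $\varepsilon$. As $k\ge\ln A$, this proves both assertions for large $A$.

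For each of the finitely many remaining values of $A$, the condition $k\ge2$ and (F1) show that some preference is not representable. The expected error is then at least $1/A!$, and it suffices to decrease $c$. ∎

The upper and lower bounds together show how many dimensions can be saved by tolerating a given error.

**Corollary 1 (dimension needed for a given error).** *Uniformly for $1\le T\le\binom A2$, the least $d$ with $\mathcal E_{A,d}\le T$ is*
$$A-\Theta(\sqrt T+\ln A).$$
*If $A\to\infty$ and $1\le T=o(\ln^2A)$, it is $A-(1+o(1))\ln A$.*

*Proof.* By (F1) and Theorem 3, the error is at most $T$ when $k\le\max\{1,\sqrt{T/2}\}$. For fixed $\varepsilon$ and large $A$, it is also at most $T$ when $k\le(1-\varepsilon)\ln A$. By Theorem 4, it exceeds $T$ when $k>\max\{1,(1+\varepsilon)\ln A,\sqrt{T/c}\}$. Take $\varepsilon=\frac12$ for the first statement, and $\varepsilon$ arbitrarily small for the second. ∎

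## 4 Conclusions

For uniformly random preferences, the expected error of the best Euclidean model is negligible until about $\ln A$ dimensions have been removed. Beyond that point, it grows as the square of the number removed. When $d$ is small compared with $A$, the fraction of misordered pairs approaches one half, and the gap has order $\sqrt{d/A}$.

### 4.1 Implications

**Choosing a Dimension.** Allowing a fraction $\alpha$ of the pairs to be misordered saves only $\Theta(\sqrt\alpha\,A+\ln A)$ dimensions, provided at least one swap is allowed. Even a small fixed advantage over chance requires $d$ to be proportional to $A$. If the individuals are known when the model is fitted, it requires $d$ to be proportional to $\min\{I,A\}$.

**Inner Products.** As observed in [15], a strict ranking by inner product is also obtained from a sufficiently distant ideal point. All our lower bounds therefore apply to inner-product retrieval, to cosine similarity, and to the order of probabilities in a softmax of inner products.

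### 4.2 Future Work

When $A-d=(1+o(1))\ln A$, we prove only the upper bound $O(\ln^2A)$, and the order of the error inside this window remains open. The constant in Theorem 4 is very small and has not been optimized. It would be interesting to know whether $\mathcal E_{A,d}/A^2$ converges when $d/A$ tends to a constant, and to what. Finally, our bounds concern the uniform distribution and weight all pairs equally. Other distributions, and losses that emphasize the top of the ranking, need a separate analysis.
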